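# Replication and the limits of Bayesian agreement

Claude

*Autonomous unpublished manuscript*

## Summary

Two Bayesians share a prior on a space of densities and observe independent samples from the same density. We ask whether their posteriors merge in total variation. For every prior and prior-almost every true density, they merge if that density is an atom. Otherwise the upper limit of their distance is almost surely at least 1/2, and this constant is sharp.

The other results concern true densities bounded away from zero and infinity. Under the prior, the distance tends to 1 in probability exactly when the posterior error is of larger order than $n^{-1/2}$. On a nontrivial closed convex model inside the Kullback–Leibler support, its upper limit is 1 at a residual set of densities. On a Hölder class, the worst-case expected distance tends to 1 for every prior that gives Kullback–Leibler neighbourhoods of size $\eta$ a mass of at least $\exp(-\eta^{-m})$, for some $m$. Strongly tempered posteriors can merge and still learn at a polynomial rate, so the obstruction lies in Bayes' rule.

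*Some key words:* Bayesian density estimation; Data tracking; Kullback–Leibler support; Merging of opinions; Replicability; Total variation.

## 1. Introduction

The classical guarantee that data bring Bayesians together is due to Blackwell & Dubins (1962). If two people have equivalent priors and see the same observations, their conditional laws for the whole future merge in total variation. Diaconis & Freedman (1986) showed that a weak form of merging, again with common data, is equivalent to consistency.

Walker, Lijoi & Prünster (2005) reversed the roles of prior and data. Their two Bayesians hold the same prior and each carries out the experiment separately, as happens when a study is replicated. Under the support condition of Schwartz (1965), they showed that Hellinger inconsistency makes the expected Kullback–Leibler divergence between the two posteriors exceed a multiple of $n$ infinitely often. They traced inconsistency, of which Barron et al. (1999) had given an example, to densities that track the data. That explanation has since been developed by Bariletto & Walker (2025, 2026). The question which motivated it appears to have remained open: which priors do make two such Bayesians agree?

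The same question is now studied for general algorithms. Impagliazzo et al. (2022) introduced a notion of replicability, and Kalavasis et al. (2023) related it to the total variation distance between the output laws of two independent runs. Randomised estimators can replicate in this sense at a polynomial cost in sample size; see Hopkins et al. (2024). Chase et al. (2023) and Dixon et al. (2023) found topological obstructions to returning exactly the same output without shared randomness. Huggins & Miller (2024) examined the overlap of credible sets from independent samples under misspecification.

For a smooth parametric prior, failure to merge follows from the Bernstein–von Mises theorem. This leaves open the possibility of doing better with a singular prior, or with a prior on coarse grids that gives up accuracy in return for stability. The present paper deals with all priors at once. We first show that a Bayesian's own probability of merging with her colleague equals the total mass of the atoms of her prior, and we find the sharp size of the disagreement that otherwise recurs. We then fix the true density and show that Kullback–Leibler support on a model, the usual starting point for consistency, itself forces recurrent total disagreement at generic densities. Finally, on smoothness classes, no prior that satisfies the standard prior mass condition for some polynomial rate, however slow, can keep the worst-case expected overlap away from zero. The last two statements are for true densities bounded away from zero and infinity.

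## 2. Notation and preliminary facts

Let $\mathbb X$ be a complete separable metric space carrying a probability measure $\lambda$. Let $\mathbb F$ be the space of densities with respect to $\lambda$, with the Borel sets of the Hellinger distance $d_H(f,g)=\|f^{1/2}-g^{1/2}\|$. Here $\|\cdot\|$ is the norm of $L_2(\lambda)$. We use a finite, jointly measurable version of $(f,x)\mapsto f(x)$. Probabilities and expectations under independent sampling from $f$ are written $P_f$ and $E_f$, or $P_0$ and $E_0$ when $f=f_0$.

Put $d_K(f_0,f)=\int f_0\log(f_0/f)\,d\lambda$ and $K_\eta(f_0)=\{f:d_K(f_0,f)<\eta\}$. The Kullback–Leibler support $S_K(\Pi)$ of a prior $\Pi$ consists of those $f_0$ for which all these sets have positive mass. For such $f_0$ the quantity
$$\rho_n(f_0)=\inf_{\eta>0}\left[\eta+\frac{1-\log\Pi\{K_\eta(f_0)\}}{n}\right],$$
a version of the index of resolvability of Barron & Cover (1991), tends to zero.

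A sample $x=(x_1,\dots,x_n)$ yields the posterior $\Pi^x(df)=\pi^x(f)\Pi(df)$, where
$$\pi^x(f)=\frac{\prod_i f(x_i)}{\int\prod_i g(x_i)\,\Pi(dg)}.$$
We set $\pi^x=0$ if the denominator is zero or infinite. This has probability zero when $f_0\in S_K(\Pi)$, and also for $\Pi$-almost every $f_0$. The *common part* of two posteriors, and their distance, are
$$\nu^{x,y}(df)=\min\{\pi^x(f),\pi^y(f)\}\,\Pi(df),\qquad D(x,y)=1-\nu^{x,y}(\mathbb F).$$

When both posteriors are probability measures, $D(x,y)=\sup_B|\Pi^x(B)-\Pi^y(B)|$. A density can be recovered from an infinite sample, so this is also the distance between the two predictive laws of the entire future, as in Blackwell & Dubins (1962). If $D(x,y)>1-a$, the set $\{\pi^x>\pi^y\}$ and its complement are disjoint credible sets of level $1-a$ for the two Bayesians.

Given two independent sequences from the same density, write $\nu_n$ and $D_n$ for these objects after $n$ observations each, and $\Pi_n$ for the first posterior. By the Hewitt–Savage law,
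$$\Delta(f_0)=\limsup_n D_n$$
is almost surely constant under $f_0$. The Bayesians *merge* at $f_0$ if $\Delta(f_0)=0$. Their expected overlap is $\omega_n(f_0)=1-E_0(D_n)$, which is continuous in $f_0$.

For $\kappa>1$ let $\mathbb F_\kappa=\{f:\kappa^{-1}\le f\le\kappa\}$. On this set $d_H(f,g)$ and $\|f-g\|$ agree up to constant factors. If $f,g\in\mathbb F_\kappa$ and $0\le\phi\le1$ is a function of $n$ observations, the Cauchy–Schwarz inequality gives
$$\{E_g(\phi)\}^2\le\exp(\kappa n\|f-g\|^2)\,E_f(\phi).\tag{1}$$

We need one further distance. Let $o_f(u,v)=f(u)/\{f(u)+f(v)\}$, with $0/0=1/2$, and let $d_O(f,g)$ be the norm of $o_f-o_g$ in $L_2(\lambda\otimes\lambda)$. As verified in the Appendix,
$$d_O(f,g)\le\kappa^{1/2}d_H(f,g)\quad(f\in\mathbb F,\ g\in\mathbb F_\kappa),\qquad \|f-g\|\le4\kappa^2d_O(f,g)\quad(f,g\in\mathbb F_\kappa).\tag{2}$$

## 3. Disagreement and its sources

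### 3·1. *The common part of two posteriors*

A posterior may track its own data, but the part that it shares with an independent posterior cannot. The following is a two-sample form of the square-root argument of Walker & Hjort (2001) and of Theorem 2 in Walker et al. (2005).

**Lemma 1.** *If $f_0\in S_K(\Pi)$ and $\varepsilon>0$, then*
$$\gamma_n(f_0,\varepsilon):=E_0\,\nu_n\{f:d_H(f,f_0)>\varepsilon\}\le6\rho_n(f_0)/\varepsilon^2.$$

The common part is also extremely narrow. Its width is of order $n^{-1/2}$, whatever the dimension of the model and however slowly the posterior contracts.

**Lemma 2.** *For $\kappa>1$ and $\tau\in(0,1)$ there is an $r=r(\kappa,\tau)\ge1$ with the following property. For every prior, every $n$, and independent samples $X,Y,Z$ of size $n$ from any three densities in $\mathbb F_\kappa$,*
$$E\,(\nu^{X,Y}\otimes\nu^{Y,Z})\{(f,g):d_O(f,g)>rn^{-1/2}\}\le\tau.$$

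The lemmas and theorems are proved in the Appendix.

### 3·2. *Disagreement under the prior*

In this subsection the true density $f$ is drawn from $\Pi$. The first result makes no assumption on the prior.

**Theorem 1.** *If $f_0$ is an atom of $\Pi$, then $\Delta(f_0)=0$. For $\Pi$-almost every $f_0$ that is not an atom, $\Delta(f_0)\ge1/2$. In particular, the prior probability that the two Bayesians merge is the total mass of the atoms of $\Pi$.*

*Example* 1: *The constant is sharp.* Let $\theta_1,\theta_2,\dots$ be independent fair binary digits, and let an observation equal $(k,\theta_k)$ with probability $w_k\propto\exp(-k^2)$. The prior has no atoms. A posterior fixes the digits that have been seen and leaves the others fair.

The probability that somebody sees index $k+1$ no later than somebody first sees index $k$ is at most $4w_{k+1}/w_k$. The probability that both first see $k$ at the same time is at most $w_k$. Both bounds are summable. Hence the two sets of known digits eventually differ by at most one digit, and they differ infinitely often. Thus $\Delta=1/2$ at every $\theta$.

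*Example* 2: *The null set is needed.* Give a uniform prior to $\theta\in[1,2]$ in the model $\mathrm{Un}[0,\theta]$, and let $\theta=1$ be true. Both likelihoods equal $\theta^{-n}$, so $D_n=0$ although there is no atom.

The opposite extreme also has an exact description.

**Theorem 2.** *Suppose that $\Pi(\bigcup_\kappa\mathbb F_\kappa)=1$. Let $f$ be drawn from $\Pi$, the samples from $f$, and $g_n$ from $\Pi_n$. Then $D_n\to1$ in probability if and only if $n^{1/2}d_H(g_n,f)\to\infty$ in probability.*

Thus a Bayesian with such a prior, who expects to learn at a slower than parametric rate, also expects her posterior to become singular with respect to that of her colleague.

### 3·3. *Disagreement at a fixed density*

Theorem 1 might suggest using a discrete prior with a dense set of atoms. We now show that no such device works throughout a model. The prior is again arbitrary, and it need not be concentrated on the model or on $\mathbb F_\kappa$. As in Freedman (1965), we use Baire category: a set is *residual* if it contains a countable intersection of dense open sets.

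**Theorem 3.** *Let $\mathbb M\subset\mathbb F_\kappa$ be closed, and suppose that each nonempty relatively open subset of $\mathbb M$ contains a nonconstant rectifiable curve. If $\mathbb M\subset S_K(\Pi)$, then $\Delta(f_0)=1$ on a residual subset of $\mathbb M$.*

This covers every closed convex subset of $\mathbb F_\kappa$ with more than one point, whether or not the posterior is Hellinger-consistent.

In finite dimensions the expected overlap can nevertheless remain positive. In a regular model with a smooth positive prior, $D_n$ converges in law to the distance between $N(Z,I)$ and $N(Z',I)$, where $Z$ and $Z'$ are independent standard normal vectors. We next show that no prior retains such an overlap once it resolves many more than $\log n$ directions.

A *$d$-dimensional ball of radius $b$* is a set of densities $\{f_*+\sum_{j\le d}\theta_jh_j:|\theta|\le b\}$, where $h_1,\dots,h_d$ are orthonormal in $L_2(\lambda)$.

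**Theorem 4.** *For $\kappa>1$ and $p\in(0,1)$ there is a constant $C=C(\kappa,p)$ with the following property. Let $n\ge2$, and let $\mathbb B\subset\mathbb F_\kappa$ be a $d$-dimensional ball of radius $b$, with $d\ge C\log n$ and $b\ge Cn^{-1/2}$. Then, for every prior, some $f_0\in\mathbb B$ satisfies*
$$E_0\,\nu_n\{f:d_H(f,f_0)\le b/(16\kappa^3)\}<p.$$

Theorem 4 excludes agreement near the truth, and Lemma 1 excludes it elsewhere. To combine them, we require that for some $m<\infty$ and all small $\eta$,
$$\Pi\{K_\eta(f_0)\}\ge\exp(-\eta^{-m}).\tag{3}$$
Both $m$ and the range of $\eta$ may depend on $f_0$. The prior mass condition of Ghosal et al. (2000), for any polynomial rate, implies (3).

**Theorem 5.** *Let $\mathbb M\subset\mathbb F_\kappa$ be closed and convex. Suppose that, for some $c,\alpha>0$ and every $d$, it contains a $d$-dimensional ball of radius $cd^{-\alpha}$. Let $\Pi$ satisfy (3) at every $f_0\in\mathbb M$. Then, for every nonempty relatively open $U\subset\mathbb M$,*
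$$\lim_{n\to\infty}\ \sup_{f_0\in U}E_0(D_n)=1.$$
*Moreover, $\limsup_nE_0(D_n)=1$ on a residual subset of $\mathbb M$.*

*Example* 3: *Hölder classes.* Let $\mathbb M$ consist of the densities in $\mathbb F_\kappa$ on $[0,1]^k$ whose Hölder norm of order $\beta$ is at most $H$, where $H>1$. Take a smooth $h$ supported in $(0,1)^k$, with $\int h=0$ and $\int h^2=1$, and put $l=\lceil d^{1/k}\rceil$. The functions $l^{k/2}h(lu-j)$, for $j\in\{0,\dots,l-1\}^k$, are orthonormal and have disjoint supports. A linear combination with coefficient vector $\theta$ has Hölder norm at most a constant times $l^{\beta+k/2}|\theta|$. Taking $f_*=1$, we see that Theorem 5 applies with $\alpha=\beta/k+1/2$.

The conclusions of Theorems 3 and 5 cannot hold at every density for every prior. Adding atoms at a countable dense subset of $\mathbb M$ preserves the hypotheses and produces merging at those atoms.

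## 4. The role of Bayes' rule

Learning and agreement are compatible if the updating rule is changed. Let $\mathbb M$ be as in Example 3, and let $\Pi$ be a prior on $\mathbb M$ satisfying (3) throughout $\mathbb M$. A mixture of uniform distributions on finer and finer nets will serve. Define $\tilde\Pi_n$ by raising the likelihood to the power $n^{-2/3}$. The stabilising effect of a small power is familiar from the exponential mechanism of McSherry & Talwar (2007).

Consider the nonrandom probability measure
$$\bar\Pi_n(df)\propto\exp\{-n^{1/3}d_K(f_0,f)\}\,\Pi(df).$$
Then $\tilde\Pi_n(df)\propto e^{W_n(f)}\bar\Pi_n(df)$, where $W_n(f)=n^{-2/3}\sum_i\{\log f(X_i)-E_0\log f(X_i)\}$. The distance between the two measures is at most $\int|e^{W_n}-1|\,d\bar\Pi_n$. Hoeffding's inequality gives $E_0|e^{W_n(f)}-1|^8=O(n^{-4/3})$, uniformly in $f$ and $f_0$. By Jensen's inequality and the Borel–Cantelli lemma, the distance tends to zero almost surely. Two replicates therefore merge at every $f_0\in\mathbb M$.

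They also learn at a polynomial rate. With $\eta=n^{-1/(3m+3)}$, condition (3) gives
$$\bar\Pi_n\{f:d_H^2(f,f_0)>3\eta\}\le\exp(-2n^{1/3}\eta)/\Pi\{K_\eta(f_0)\}\le\exp(-\eta^{-m})\to0.$$

The difference lies in Lemma 2. A tempered posterior can be wide enough to absorb sampling noise. Under Bayes' rule, the log odds of two densities much more than $n^{-1/2}$ apart fluctuate too much for this to happen. Agreement then requires both Bayesians to select nearly the same density, and no selection is stable throughout a large model.

These results concern total variation. Two consistent posteriors still concentrate in the same Hellinger neighbourhoods, and the event that separates them depends on the data. We do not know whether (3) can be replaced by Kullback–Leibler support alone in Theorem 5, although the proof needs only $\rho_n(f_0)=o\{(\log n)^{-2\alpha-2}\}$.

## Appendix

### *Proofs*

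*Proof of* (2). Let $v_f=(f^{1/2}(u),f^{1/2}(v))$. If $v_f\ne0$, then $o_f$ is the squared cosine of its polar angle. Since $|\cos^2a-\cos^2b|\le|\sin(a-b)|$, we have $|o_f-o_g|\le|v_f-v_g|/|v_g|$. This also holds when $v_f=0$. As $|v_g|^2\ge2/\kappa$, squaring and integrating gives the first inequality.

For $f,g\in\mathbb F_\kappa$ we have $|f(u)g(v)-g(u)f(v)|\le4\kappa^2|o_f-o_g|$. The expression inside the first modulus integrates over $v$ to $f(u)-g(u)$. Jensen's inequality gives the second inequality. □

*Proof of Lemma* 1. Let $R_n(f)=\prod_if(X_i)/f_0(X_i)$ and $I_n=\int R_n\,d\Pi$, with primes denoting the second sample. Jensen's inequality gives $E_0\log I_n\ge\log\Pi\{K_\eta(f_0)\}-n\eta$. Also $E_0(\log I_n)^+\le E_0I_n\le1$. Hence $E_0(\log I_n)^-\le n\rho_n$, and
$$P_0\{\min(I_n,I_n')<e^{-n\varepsilon^2/2}\}\le4\rho_n/\varepsilon^2.$$
Outside this event, the density of $\nu_n$ is at most $e^{n\varepsilon^2/2}(R_nR_n')^{1/2}$. If $d_H(f,f_0)>\varepsilon$, then $E_0(R_nR_n')^{1/2}\le e^{-n\varepsilon^2}$. The remaining contribution is therefore at most $e^{-n\varepsilon^2/2}\le2/(n\varepsilon^2)\le2\rho_n/\varepsilon^2$. □

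*Proof of Lemma* 2. We use the concentration inequality of Esseen (1968). For independent, identically distributed real variables $\xi_i$, any interval of length 1 contains $\xi_1+\dots+\xi_n$ with probability at most $C_0(nv)^{-1/2}$. Here $v=E\min\{1,(\xi_1-\xi_2)^2\}$ and $C_0$ is an absolute constant.

Let $q(f)=E\{\pi^X(f)+\pi^Y(f)+\pi^Z(f)\}$, so that $\int q\,d\Pi\le3$. Only densities with $0<q<\infty$ contribute. Put $K=24/\tau$ and
$$S=\{f:q(f)/K\le\pi^Y(f)\le Kq(f)\}.$$
The event $\pi^Y(f)>Kq(f)$ has probability at most $1/K$ and is independent of $X$. It follows that
$$E[\min\{\pi^X(f),\pi^Y(f)\};\,f\notin S]\le2q(f)/K.$$
Thus $E\nu^{X,Y}(S^c)\le6/K$, and likewise for $\nu^{Y,Z}$. On $S$ both measures have density at most $Kq$. The expectation in the lemma is therefore at most
$$\tau/2+9K^2\sup\{\mathrm{pr}(f\in S,\,g\in S):d_O(f,g)>rn^{-1/2}\}.$$

Fix such a pair. Let $G=\{u:f(u)g(u)>0\}$ and $a=\mathrm{pr}(Y_1\notin G)$, and put $\xi=\log(f/g)$ on $G$. If $f,g\in S$, then every $Y_i$ lies in $G$, and $\sum_i\xi(Y_i)$ lies within $2\log K$ of the constant $\log\{q(f)/q(g)\}$. We may assume $a<1$. Let $v$ be Esseen's quantity for $\xi(Y_1)$, conditionally on $Y_1\in G$. Then
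$$\mathrm{pr}(f\in S,\,g\in S)\le\min\{e^{-na},\ C_0(1+4\log K)(nv)^{-1/2}\}.$$

On $G\times G$ we have $|o_f(u,u')-o_g(u,u')|\le\min\{1,|\xi(u)-\xi(u')|\}$, because the logistic function is a contraction. The density of $Y_1$ is at least $1/\kappa$, so
$$r^2<n\,d_O^2(f,g)\le\kappa^2(2na+nv).$$
The supremum therefore tends to zero as $r\to\infty$, uniformly in $n$, in the prior and in the sampling densities. □

We record two consequences. Let all three samples come from $f_0\in\mathbb F_\kappa$. Conditioning on $Y$ shows that $\{E_0\nu_n(A)\}^2\le E\{\nu^{X,Y}(A)\nu^{Y,Z}(A)\}$. Apply Lemma 2, and bound $\nu^{Y,Z}$ by $\Pi^Z$, which is independent of $\nu^{X,Y}$. This gives
$$\{E_0\nu_n(A)\}^2\le\tau+\sup_{g\in A}E_0\Pi_n\{f:d_O(f,g)\le rn^{-1/2}\}.\tag{A1}$$
Bounding both measures by $\Pi^Y$ instead gives
$$\omega_n^2(f_0)\le\tau+E_0(\Pi_n\otimes\Pi_n)\{d_O\le rn^{-1/2}\}.\tag{A2}$$

*Proof of Theorem* 1. We work under the joint law with $f\sim\Pi$. The density $f$ is almost surely a measurable function of either data sequence. Hence $\Pi_n(B)\to1_B(f)$ almost surely for each Borel set $B$, and the posterior is Hellinger-consistent at $\Pi$-almost every $f$ (Doob, 1949). Taking $B=\{f_0\}$ proves the assertion about atoms.

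Fix $0<c<1/2$ and let $G=\{f:\Delta(f)<c\}$. It suffices to show that $G$ is countable apart from a $\Pi$-null set. Put $\tau=(1-2c)/4$ and $\eta=\tau/25$, so that $\eta<1/100$.

*Step* 1: *The first observation is eventually immaterial.* Let $\Pi_n'$ be the posterior based on $X_2,\dots,X_{n+1}$, and let $\hat f_n(u)=\int h(u)\,\Pi_n'(dh)$. For $\lambda$-almost every $u$, the variable $f(u)$ is integrable. Martingale convergence gives $\hat f_n(u)\to f(u)$ and $\int|h(u)-a|\,\Pi_n'(dh)\to|f(u)-a|$ for all rational $a$, almost surely. Hence $\int|h(u)-\hat f_n(u)|\,\Pi_n'(dh)\to0$.

By Fubini's theorem we may substitute $u=X_1$, and $f(X_1)>0$. The density of $\Pi_{n+1}$ with respect to $\Pi_n'$ is $h(X_1)/\hat f_n(X_1)$. The distance between these two posteriors therefore tends to zero almost surely.

*Step* 2: *Good samples.* For a sample $x$ of size $n$, let $N(x)=\{y\in\mathbb X^n:D(x,y)<c\}$ be its set of neighbours. Call $x$ *good* if
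$$\Pi^x[h:P_h\{N(x)\}\ge1-\eta]>1-\tau.$$
Call it *very good* if the same holds with $N(x)$ replaced by the set of good members of $N(x)$. A very good sample is good.

If uniformly bounded variables $J_n$ converge almost surely to $J$, then $E(J_n\mid X_1,\dots,X_n)$ converges almost surely to $E(J\mid X_1,X_2,\dots)$; see Theorem 2 of Blackwell & Dubins (1962). Let $J_n$ indicate that $f\in G$ and $P_f\{N(X_1,\dots,X_n)\}\ge1-\eta$. By the definition of $G$ and Fubini's theorem, $J_n\to1_G(f)$. So, for almost every $f\in G$, the sample is eventually good almost surely.

For these $f$ the set of good samples has $P_f$-probability tending to 1. Repeating the argument shows that the sample is eventually very good, for almost every $f\in G$.

*Step* 3: *Two properties of good samples.*

(a) If $x$ and $z$ are very good and $D(x,z)\le1-2\tau$, they have a common good neighbour, and hence $D(x,z)<2c$.

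Indeed, $\nu^{x,z}$ has mass at least $2\tau$, so some $h$ belongs to both of the sets that define very goodness of $x$ and $z$. Under $P_h$, the common good neighbours have probability at least $1-2\eta>0$.

(b) If $x_0,\dots,x_4$ are good and consecutive ones are neighbours, then $D(x_0,x_4)<2c$.

To see this, let $M=\int P_h\,\Pi(dh)$ be the prior predictive law on $\mathbb X^n$. Let $x$ be good and put $H=\{h:P_h\{N(x)\}\ge1-\eta\}$. Then $M\{N(x)\}\ge(1-\eta)\Pi(H)>0$. If $y\in N(x)$, every $w\in N(y)$ has $\Pi^w(H)>1-\tau-2c=3\tau$. By Bayes' theorem,
$$3\tau M\{N(y)\setminus N(x)\}\le\int_{N(x)^c}\Pi^w(H)\,M(dw)=\int_HP_h\{N(x)^c\}\,\Pi(dh)\le\eta\,\Pi(H).$$
Hence $M\{N(y)\setminus N(x)\}\le M\{N(x)\}/10$. Using this in both directions along the chain, we obtain
$$M\{N(x_0)\setminus N(x_4)\}\le\frac1{10}\sum_{i=1}^4M\{N(x_i)\}\le\frac1{10}\sum_{i=1}^4\Bigl(\frac{11}{10}\Bigr)^iM\{N(x_0)\}<M\{N(x_0)\}.$$
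So $N(x_0)$ and $N(x_4)$ intersect, which proves (b).

*Step* 4: *Countability.* Let $G_k$ be the set of $f\in G$ at which the posterior is consistent and at which, for every $n\ge k$, each of the following has probability at least $1-\eta$:

- the sample of size $n$ is very good;
- $D_n<c$;
- the distance in Step 1 is at most $\tau$.

The sets $G_k$ cover $G$ up to a null set. Suppose that $f\ne g$ belong to $G_k$ and that their laws on $\mathbb X^k$ are within $\eta$ in total variation. Let $X$ and $Z$ be independent samples of size $n$ from $f$ and $g$, and put $u_n=\mathrm{pr}\{D(X,Z)<2c\}$. Then $u_k\ge1-2\eta$, whereas consistency gives $u_n\to0$.

Let $n\ge k$, and take independent copies $X'$ and $Z'$. Outside an event of probability $6\eta$, all four samples are very good, $X'\in N(X)$ and $Z'\in N(Z)$. If also $D(X,Z)<2c$, then (a) supplies a good neighbour of both $X$ and $Z$, and (b) gives $D(X',Z')<2c$. Thus $u_n(1-u_n)\le6\eta$, so $u_n\notin[1/10,9/10]$.

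Next take samples of size $n+1$. With probability $u_n$, their posteriors are at distance less than $2c$ when the first observations are deleted. Outside an event of probability $4\eta$, both full samples are very good and each deletion moves the posterior by at most $\tau$. Since $2c+2\tau=1-2\tau$, property (a) gives $u_{n+1}\ge u_n-4\eta$.

It follows that $u_n>9/10$ for all $n\ge k$, a contradiction. The members of $G_k$ therefore have $\eta$-separated laws on $\mathbb X^k$. Since $L_1(\lambda^k)$ is separable, $G_k$ is countable. □

*Proof of Theorem* 2. The statement that $D_n\to1$ in probability is equivalent to $\int\omega_n\,d\Pi\to0$. Given the first sample, $f$ and $g_n$ are independent with law $\Pi_n$, and each has marginal law $\Pi$. Integrating (A2) and using (2), we find
$$\int\omega_n^2\,d\Pi\le3\Pi(\mathbb F_\kappa^c)+\tau+\mathrm{pr}\{d_H(f,g_n)\le2\kappa^{5/2}rn^{-1/2}\}.$$
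Letting $n\to\infty$, and then $\tau\to0$ and $\kappa\to\infty$, proves sufficiency.

Conversely, suppose that $n^{1/2}d_H(f,g_n)$ does not tend to infinity in probability. Then there are $p,r,\kappa$ such that the following holds for infinitely many $n$. A set of $f\in\mathbb F_\kappa$ of prior mass at least $p$ satisfies $E_f\Pi_n(B)\ge p$, where $B=\{g\in\mathbb F_\kappa:\|g-f\|\le rn^{-1/2}\}$.

Take such an $f$ as $f_0$, and use the notation from the proof of Lemma 1. We have $\Pi_n(B)\ge p/2$ with probability at least $p/2$. By Markov's inequality, $\int_BR_n\,d\Pi>4\Pi(B)/p$ with probability at most $p/4$. So $I_n\le8\Pi(B)/p^2$ with probability at least $p/4$, and this holds for both samples with probability at least $p^2/16$.

For $g\in B$ we have $E_0R_n^{-1}(g)\le e^{\kappa r^2}$. With $s=p^2e^{-\kappa r^2}/64$, it follows that $P_0[\min\{R_n(g),R_n'(g)\}<s]\le p^2/32$. The density of $\nu_n$ at $g$ is thus at least $sp^2/\{8\Pi(B)\}$ with probability at least $p^2/32$. Integration over $B$ gives $\omega_n(f)\ge sp^4/256$. Hence $\int\omega_n\,d\Pi$ does not tend to zero. □

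*Proof of Theorem* 3. We use the local lemma of Erdős & Lovász (1975). Suppose that each of finitely many events has probability at most $1/(4j)$, and is independent of the collection of all the others except at most $j$. Then with positive probability none occurs.

Fix $a\in(0,1)$. Put $r=r(\kappa,a^2/100)$, $t=32\kappa^2r$ and $\eta=10^{-4}e^{-\kappa t^2}$. The sets
$$F_k=\{f\in\mathbb M:P_f(D_n>1-a)\le\eta\text{ for all }n\ge k\}$$
are closed. We show that they have empty interior in $\mathbb M$.

Otherwise some $F_k$ contains a nonconstant rectifiable curve. Take an inscribed polygon of more than half its $L_2$ length. Then some subarc has endpoints $f',f''$ with $b=\|f'-f''\|>0$ and has length at most $2b$. For $n\ge k$, choose points $h_0,\dots,h_l$ on this subarc such that
$$h_0=h_1=f',\quad h_{l-1}=h_l=f'',\quad\|h_i-h_{i-1}\|\le tn^{-1/2},\quad l\le2bn^{1/2}/t+3.$$

Take independent samples of size $n$ from the $h_i$. Let $\mu_i$ be the common part of the posteriors from samples $i-1$ and $i$. By (1),
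$$\mathrm{pr}\{\mu_i(\mathbb F)<a\}\le(e^{\kappa t^2}\eta)^{1/2}=1/100.$$
Using independent auxiliary variables, draw $g_i$ from the normalised $\mu_i$, choosing it arbitrarily if $\mu_i=0$.

For $1\le i<l$, let $B_i$ be the event that $d_O(g_i,g_{i+1})>rn^{-1/2}$. By Lemma 2,
$$\mathrm{pr}(B_i)\le2/100+a^{-2}(a^2/100)=3/100.$$
Fix $\varepsilon>0$, and let $B_0=\{d_H(g_1,f')>\varepsilon\}$ and $B_l=\{d_H(g_l,f'')>\varepsilon\}$. We have $\mathrm{pr}(B_0)\le1/100+\gamma_n(f',\varepsilon)/a$. By Lemma 1 this is at most $3/100$ for large $n$, and the same applies to $B_l$.

Each $B_i$ is independent of the collection $\{B_j:|j-i|\ge3\}$. By the local lemma there is an outcome at which no $B_i$ occurs. At that outcome, (2) and the triangle inequality give
$$\frac b{4\kappa^2}\le d_O(f',f'')\le2\kappa^{1/2}\varepsilon+lrn^{-1/2}\le2\kappa^{1/2}\varepsilon+\frac b{16\kappa^2}+3rn^{-1/2}.$$
This is false for small $\varepsilon$ and large $n$.

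The complement of $\bigcup_kF_k$ is therefore residual. At each of its points, $D_n>1-a$ infinitely often with probability at least $\eta$, so $\Delta\ge1-a$. Intersecting over $a=1/2,1/3,\dots$ completes the proof. □

*Proof of Theorem* 4. The use of a fixed-point theorem is suggested by Chase et al. (2023) and Dixon et al. (2023). Here the shared output can move continuously, so a volume count is also required.

Write $\mathbb B=\{f_\theta:|\theta|\le b\}$ and suppose that the conclusion fails at every $\theta$. Put
$$r=r(\kappa,p^2/4),\qquad s=4\kappa^2rn^{-1/2},\qquad t=36s,\qquad L=4p^{-4}\exp(4\kappa nt^2).$$
The number $L$ depends only on $\kappa$ and $p$. Take $C\ge576\kappa^2r$, so that $t\le b/4$.

*Step* 1: *A point of concentration for each parameter.* By (2), the map $o_{f_\theta}\mapsto\theta$ has Lipschitz constant at most $4\kappa^2$. Kirszbraun's (1934) theorem, in its Hilbert space form, extends a Lipschitz map from a subset of a Hilbert space into $\mathbb R^d$ to the whole space, with the same constant. We obtain a measurable $T:\mathbb F\to\mathbb R^d$ such that
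$$T(f_\theta)=\theta,\qquad|T(f)-T(g)|\le4\kappa^2d_O(f,g).$$

Let $Q_\theta=E_{f_\theta}\Pi_n$. Apply (A1) with $A=\{f:d_H(f,f_\theta)\le b/(16\kappa^3)\}$, and map the resulting density by $T$. In view of (2), this yields $z_\theta\in\mathbb R^d$ with
$$|z_\theta-\theta|\le b/4,\qquad Q_\theta\{f:|T(f)-z_\theta|\le s\}\ge p^2/2.\tag{A3}$$

*Step* 2: *Interpolation covers a ball.* Let $\{\theta_i\}$ be a maximal subset of the parameter ball with mutual distances at least $t$. It has at most $(3b/t)^d$ points. The relatively open balls $U_i$ of radius $t$ about these points cover the parameter ball. Take a continuous partition of unity $\{\phi_i\}$ with $\phi_i=0$ outside $U_i$, and set
$$F(\theta)=\sum_i\phi_i(\theta)z_{\theta_i}.$$
Then $|F(\theta)-\theta|\le b/4+t\le b/2$. For $|y|\le b/2$, the continuous map $\theta\mapsto\theta-F(\theta)+y$ sends the parameter ball into itself. It has a fixed point by Brouwer's theorem. Hence the range of $F$ contains the ball of radius $b/2$.

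*Step* 3: *The range has small volume.* Fix $i$. On $U_i$, the value of $F$ is a convex combination of those $z_{\theta_j}$ for which $|\theta_j-\theta_i|<2t$. For each such $j$, (1) and (A3) give
$$Q_{\theta_i}\{f:|T(f)-z_{\theta_j}|\le s\}\ge1/L.$$
Choose a maximal subset $Z_i$ of these points with mutual distances greater than $2s$. The corresponding sets of densities are disjoint, so $Z_i$ has at most $L$ points. By maximality, $F(U_i)$ lies within $2s$ of the convex hull of $Z_i$.

The points of $Z_i$ have norm at most $2b$. Rounding the weights of a convex combination down to multiples of $s/(2bL)$ therefore moves it by at most $s$. It follows that $F(U_i)$ is covered by at most $(1+2bL/s)^L$ balls of radius $3s$.

Comparing volumes with Step 2, we obtain
$$(b/2)^d\le(3b/t)^d(3s)^d(1+2bL/s)^L=(b/4)^d(1+2bL/s)^L.$$
Since $\mathbb B\subset\mathbb F_\kappa$, we have $2b\le\kappa$, and hence $2b/s\le n^{1/2}$. Thus $d\le L\log_2(1+Ln^{1/2})$. This contradicts $d\ge C\log n$ when $C$ is large enough. □

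*Proof of Theorem* 5. Fix $p\in(0,1)$ and put $\varepsilon_n=(\log n)^{-\alpha-1}$. Condition (3) gives $\rho_n(f_0)=O(n^{-1/(m+1)})$. By Lemma 1, $\gamma_n(f_0,\varepsilon_n)\to0$ for every $f_0\in\mathbb M$.

The law of the two samples is continuous in $f_0$ in total variation. Together with Fatou's lemma, this shows that $\gamma_n(\cdot,\varepsilon_n)$ is lower semicontinuous. The sets
$$F_k=\{f_0\in\mathbb M:\gamma_n(f_0,\varepsilon_n)\le p\text{ for all }n\ge k\}\qquad(k\ge2)$$
are therefore closed, and they cover $\mathbb M$. By Baire's theorem, some $F_k\cap U$ contains a nonempty relatively open set $V$.

Since $\mathbb M$ is bounded and convex, $V$ contains $(1-\delta)f+\delta\mathbb M$ for some $f\in V$ and $\delta>0$. So, for every $d$, it contains a $d$-dimensional ball of radius $b=\delta cd^{-\alpha}$. Take $d=\lceil C\log n\rceil$, with $C$ from Theorem 4. For all large $n$,
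$$b\ge Cn^{-1/2},\qquad\varepsilon_n\le b/(16\kappa^3).$$
Theorem 4 then provides $f_0\in V$ with $\omega_n(f_0)<p+\gamma_n(f_0,\varepsilon_n)\le2p$. As $p$ is arbitrary, the first assertion follows.

Consequently, for all $j,k\ge1$, the open set
$$\{f_0\in\mathbb M:\omega_n(f_0)<1/j\text{ for some }n\ge k\}$$
is dense in $\mathbb M$. The intersection of these sets is residual, and on it $\limsup_nE_0(D_n)=1$. □

## References

Bariletto, N. & Walker, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

Bariletto, N. & Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A. R. & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Info. Theory* **37**, 1034–54.

Barron, A., Schervish, M. J. & Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27**, 536–61.

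Blackwell, D. & Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* **33**, 882–6.

Chase, Z., Moran, S. & Yehudayoff, A. (2023). Stability and replicability in learning. In *Proc. 64th IEEE Symp. Foundations of Computer Science*.

Diaconis, P. & Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1–26.

Dixon, P., Pavan, A., Vander Woude, J. & Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. In *Advances in Neural Information Processing Systems* **36**.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pp. 23–7. Paris: CNRS.

Erdős, P. & Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pp. 609–27. Amsterdam: North-Holland.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahr. verw. Geb.* **9**, 290–308.

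Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36**, 454–6.

Ghosal, S., Ghosh, J. K. & van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–31.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. & Ye, C. (2024). Replicability in high dimensional statistics. In *Proc. 65th IEEE Symp. Foundations of Computer Science*.

Huggins, J. H. & Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Statist.* **18**, 1549–85.

Impagliazzo, R., Lei, R., Pitassi, T. & Sorrell, J. (2022). Reproducibility in learning. In *Proc. 54th ACM Symp. Theory of Computing*.

Kalavasis, A., Karbasi, A., Moran, S. & Velegkas, G. (2023). Statistical indistinguishability of learning algorithms. In *Proc. 40th Int. Conf. Machine Learning*.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22**, 77–108.

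McSherry, F. & Talwar, K. (2007). Mechanism design via differential privacy. In *Proc. 48th IEEE Symp. Foundations of Computer Science*.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. verw. Geb.* **4**, 10–26.

Walker, S. G. & Hjort, N. L. (2001). On Bayesian consistency. *J. R. Statist. Soc.* B **63**, 811–21.

Walker, S. G., Lijoi, A. & Prünster, I. (2005). Data tracking and the understanding of Bayesian consistency. *Biometrika* **92**, 765–78.
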